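# One Equation Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary reflections $f(x)=H(Wx)x$ let a neural network replace a product of Householder reflections by a single one. Mathiasen and Hvilshøj showed that they represent every orthogonal matrix, and that they are invertible for symmetric $W$ with $\lambda_{\max}<\frac32\lambda_{\min}$. Their invertibility proof computes a Jacobian determinant and then applies Hadamard's global inverse function theorem. We replace both steps by *one* monotone equation in *one* real unknown. The shorter proof also raises the constant from $3/2$ to $2$, which is optimal.

## 1 Introduction

Orthogonal weight matrices are often stored as products of Householder reflections, whose factors are applied one at a time (Mhammedi et al., 2017). Mathiasen & Hvilshøj (2020) observed that a single reflection can do the same job if its direction depends on the input. The resulting map is in general non-linear, so it need not be invertible, as Normalizing Flows require. Most of the theory in their paper serves to prove invertibility, by combining matrix calculus with the topology of the sphere. Does the inverse of a single reflection need this much machinery?

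It does not. The output of the reflection is $x-tWx$ for a number $t$ that depends on $x$. If we knew $t$, recovering $x$ would be a linear problem. To find $t$, we use that reflections preserve length.

### 1.1 Our Results

For $v\in\mathbb{R}^d\setminus\{0\}$ and $W\in\mathbb{R}^{d\times d}$, define the Householder matrix and the auxiliary reflection by

$$H(v)=I-2\frac{vv^T}{\|v\|^2},\qquad f(x)=H(Wx)x.$$

We set $H(0):=I$, so in particular $f(0)=0$. We call $f$ *invertible* if it is a bijection of $\mathbb{R}^d$.

Mathiasen & Hvilshøj prove two main results about $f$, and we derive both from the same one-line lemma. The first concerns representation.

**Theorem 1** (Mathiasen & Hvilshøj, 2020)**.** *If $U$ is any product of Householder matrices, then $W=I-U$ gives $f(x)=Ux$ for every $x\in\mathbb{R}^d$.*

The original proof of Theorem 1 is already short. We keep its choice of $W$, shorten only the verification, and claim no new idea there. Our contribution is a new proof of the second and harder result.

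**Theorem 2.** *If $W$ is symmetric and its extreme eigenvalues satisfy $\lambda_{\max}<2\lambda_{\min}$, then $f$ is invertible, in every dimension $d\ge1$.*

Theorem 2 of Mathiasen & Hvilshøj has the same conclusion for $d\ge2$ and $\lambda_{\max}<\frac32\lambda_{\min}$. Their inequality forces $\lambda_{\min}>0$ and therefore implies ours, so their theorem is a special case.

The lemma also shows that the constant $2$ cannot be increased.

**Theorem 3.** *Let $W$ be symmetric with non-zero eigenvalues $\lambda_1,\dots,\lambda_d$. Then $f$ is invertible if and only if $1/2\le\lambda_j/\lambda_i\le2$ for all $i,j$.*

Section 2.3 contains the entire proof of Theorem 2. Theorems 1 and 3 are proved in Appendix A.

## 2 Normalizing Flows

### 2.1 Background

A Normalizing Flow models data as the preimage of Gaussian noise under an invertible network (Dinh et al., 2015). To sample, one runs every layer backwards. For an auxiliary reflection, this means solving $H(Wx)x=y$ for $x$. Each Householder matrix is its own inverse, but here the matrix depends on the vector we are looking for.

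### 2.2 Invertibility (Proof Sketch)

Every preimage of $y$ lies on the curve

$$x_t=(I-tW)^{-1}y,\qquad 2/\lambda_{\max}\le t\le 2/\lambda_{\min}.$$

A point of this curve is a preimage exactly when it lies on the sphere of radius $\|y\|$. The curve starts on or outside that sphere, ends on or inside it, and has strictly decreasing norm. It therefore meets the sphere exactly once.

**Computing the Inverse.** The meeting point can be found by bisection on equation (2) below. After $W$ has been diagonalized, each $y$ costs two changes of basis and $O(d)$ operations per bisection step. No initial guess is needed.

### 2.3 Proofs

Section 2.3.1 shows how to recognize a reflection from norms alone. Section 2.3.2 uses this to count the preimages of $y$. The only outside results we use are the spectral theorem for symmetric matrices and the intermediate value theorem.

#### 2.3.1 Equal Norms Identify the Reflection

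**Lemma 1.** *Let $x,v\in\mathbb{R}^d$ and $t\in\mathbb{R}$, with $v\neq0$ and $t\ne0$. Then $H(v)x=x-tv$ if and only if $\|x-tv\|=\|x\|$.*

*Proof.* Since $\|x-tv\|^2-\|x\|^2=t\,(t\|v\|^2-2v^Tx)$, both statements say that $t=2v^Tx/\|v\|^2$. ∎

#### 2.3.2 Exactly One Candidate Has the Right Norm

**Theorem 2** (restated)**.** *If $W$ is symmetric and its extreme eigenvalues satisfy $\lambda_{\max}<2\lambda_{\min}$, then $f$ is invertible, in every dimension $d\ge1$.*

*Proof.* As $f$ preserves norms, the only preimage of $0$ is $0$. Fix $y\neq0$ and take coordinates in an orthonormal eigenbasis of $W$. The eigenvalues $\lambda_i$ are positive because $\lambda_{\min}\le\lambda_{\max}<2\lambda_{\min}$. For $x\neq0$, the definition of $f$ reads

$$f(x)=(I-\tau(x)W)\,x,\qquad \tau(x)=\frac{2x^TWx}{\|Wx\|^2}=\frac{\sum_i(\lambda_ix_i)^2\cdot 2/\lambda_i}{\sum_i(\lambda_ix_i)^2}.\tag{1}$$

So $\tau(x)$ is a weighted average of the numbers $2/\lambda_i$, and lies in $T:=[2/\lambda_{\max},\,2/\lambda_{\min}]$.

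For $t\in T$ we have $t\lambda_i-1\ge2\lambda_{\min}/\lambda_{\max}-1>0$. Hence $x_t:=(I-tW)^{-1}y$ exists and is non-zero. By (1), every preimage of $y$ equals $x_t$ for some $t\in T$. Since $y=x_t-tWx_t$, Lemma 1 with $v=Wx_t$ shows that $f(x_t)=y$ if and only if $\|x_t\|=\|y\|$, that is,

$$\sum_i\frac{y_i^2}{(t\lambda_i-1)^2}=\sum_iy_i^2.\tag{2}$$

The left side is continuous and strictly decreasing on $T$. Every denominator is at most $1$ at $t=2/\lambda_{\max}$, and at least $1$ at $t=2/\lambda_{\min}$. Thus (2) has exactly one solution in $T$, and $y$ has exactly one preimage. ∎

**Remark.** The non-vanishing of the Jacobian determinant, on which the original proof rests, is now a consequence. For $y\ne0$, the left side of (2) has negative derivative in $t$ on the open half-line $t>1/\lambda_{\min}$, which contains $T$. By the implicit function theorem, the solution $t$ depends smoothly on $y$. Both $f$ and $f^{-1}$ are therefore smooth away from $0$, and the chain rule makes the Jacobian of $f$ invertible there. Likelihood training also needs the *value* of the determinant, for which one still uses the formula of Mathiasen & Hvilshøj.

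## 3 Related Work

**The Original Proof.** The only earlier proof of invertibility that we know is that of Mathiasen & Hvilshøj (2020, Section 2.3). It has five ingredients:

1. a reduction from $\mathbb{R}^d$ to the unit sphere;
2. Hadamard's global inverse function theorem for manifolds, together with simple connectedness of the sphere;
3. an entrywise computation of the Jacobian;
4. the matrix determinant lemma;
5. Rayleigh quotient bounds for the two factors of the determinant.

The proof above uses none of the first four. From the fifth it keeps the bound $\tau(x)\in T$, which appears in their argument as a Rayleigh quotient of $W^{-1}$. Their constant $3/2$ comes from estimating the second factor of the determinant, which never arises here.

**Dimension Two.** The topological step needs $d\ge3$, because the circle is not simply connected. In fact their Theorem 4, which deduces invertibility from a non-zero Jacobian determinant, fails for $d=2$. With $W=\operatorname{diag}(1,-1)$, the map $f$ is $(\rho,\theta)\mapsto(\rho,\pi-3\theta)$ in polar coordinates. Away from the origin it has Jacobian determinant $-3$ and is three-to-one. Our proof covers $d=2$, so their Theorem 2 is nevertheless true as stated.

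**Similar Ideas.** The tools we use are classical. Lemma 1 is a form of the standard fact that $H(x-y)$ exchanges distinct vectors $x,y$ of equal length, which underlies Householder (1958) and is also used by Mathiasen & Hvilshøj for Theorem 1. Rezende & Mohamed (2015, Appendix A) invert planar and radial flows by reducing to a monotone scalar equation. Equation (2) is a *secular equation*, of the kind used for trust regions and for quadratic minimization on a sphere, where its monotonicity is well known (Moré & Sorensen, 1983; Gander et al., 1989). What we add is the observation that inverting an auxiliary reflection is a problem of this kind, and the exact eigenvalue condition that follows.

## 4 Conclusion

Inverting an auxiliary reflection comes down to finding one number, and preservation of length determines that number. This proves the invertibility theorem of Mathiasen & Hvilshøj without derivatives, determinants or a global inverse function theorem. It also gives the optimal constant and an inversion method that is guaranteed to converge. The argument relies on symmetry, so it does not settle invertibility for the unconstrained weights used in some of their experiments.

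## A Appendix

### A.1 Proofs

#### A.1.1 Theorem 1

**Theorem 1** (restated)**.** *If $U$ is any product of Householder matrices, then $W=I-U$ gives $f(x)=Ux$ for every $x\in\mathbb{R}^d$.*

*Proof.* The vector $x-Wx=Ux$ has norm $\|x\|$. If $Wx\neq0$, Lemma 1 with $t=1$ gives $f(x)=Ux$. If $Wx=0$, then $f(x)=x=Ux$. ∎

**Remark.** The original statement excludes $x=0$ and leaves $H(0)$ undefined. A convention for $H(0)$ is needed even then, however $W$ is chosen. Take $d\ge2$ and $U=H(e_1)$. Whenever $x_1\ne0$, the equation $f(x)=Ux$ makes $x-Ux=2x_1e_1$ a non-zero multiple of $Wx$. Such $x$ span $\mathbb{R}^d$, so $W$ has rank one, and $Wx=0$ for some $x\neq0$.

#### A.1.2 Theorem 3

**Theorem 3** (restated)**.** *Let $W$ be symmetric with non-zero eigenvalues $\lambda_1,\dots,\lambda_d$. Then $f$ is invertible if and only if $1/2\le\lambda_j/\lambda_i\le2$ for all $i,j$.*

*Proof.* Let $e_1,\dots,e_d$ be a corresponding orthonormal eigenbasis. Multiplying $W$ by a non-zero scalar does not change $f$.

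Suppose the condition fails. Then some ratio $r=\lambda_j/\lambda_i$ is negative or greater than $2$, so $r(r-2)>0$. Rescale $W$ so that $\lambda_i=1$ and $\lambda_j=r$, and consider the two distinct vectors

$$x_\pm=\pm\sqrt{r(r-2)}\;e_i+e_j.$$

They satisfy $x_\pm-Wx_\pm=(1-r)e_j$ and $\|x_\pm\|^2=(1-r)^2$. Lemma 1 with $t=1$ gives $f(x_+)=f(x_-)=(1-r)e_j$, so $f$ is not injective.

Suppose the condition holds. The eigenvalues then share a sign, so we can rescale to get $\lambda_{\min}=1$ and $\lambda_{\max}\le2$. By Theorem 2, only $\lambda_{\max}=2$ remains. Let $E$ be the eigenspace of the eigenvalue $2$. As before, $0$ has only the preimage $0$, so fix $y\neq0$.

For $x\neq 0$, equation (1) gives $\tau(x)\in[1,2]$. Moreover, $\tau(x)=1$ exactly when $x\in E$, and then $f(x)=-x$. For $t\in(1,2]$ all the numbers $t\lambda_i-1$ are positive. As in Section 2.3.2, the preimages with $\tau(x)>1$ are therefore the vectors $x_t$ for which $t\in(1,2]$ solves (2). The left side $\varphi(t)$ of (2) is continuous and strictly decreasing on $(1,2]$, and $\varphi(2)\le\|y\|^2$.

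- If $y\in E$, then $\varphi(t)=\|y\|^2/(2t-1)^2<\|y\|^2$ on $(1,2]$. The only preimage is $-y$.
- If $y\notin E$, no preimage has $\tau(x)=1$. Also $\lim_{t\downarrow1}\varphi(t)\in(\|y\|^2,\infty]$, because every $\lambda_i-1$ lies in $[0,1]$, and $\lambda_i-1<1$ for some $i$ with $y_i\neq0$. So (2) has exactly one solution in $(1,2]$.

In both cases $y$ has exactly one preimage. ∎
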